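# Zero-Order Sharpness-Aware Minimization in High Dimension: A Hidden Ascent on Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order optimizers FZOO and ZOSA divide one-sided finite differences by the standard deviation of the probed losses. This division is usually regarded as a step-size rule. We show that it changes which minimizers are found. For general smooth losses and any fixed number $m\ge3$ of probes, we derive the differential equation that the iterates follow when the dimension is large and the step size is small. The result holds for Gaussian probes, and for Rademacher probes under an incoherence condition. The equation contains a term that *ascends* the loss spread, while the ascent step of ZOSA reduces to isotropic smoothing.

Near a manifold of minimizers there are two phases. In the first, FZOO with Gaussian probes descends $(\operatorname{tr}H)^{m-1}/\|H\|_F$, where $H$ is the Hessian. Once $\lambda_{\max}\operatorname{tr}H>(m-1)\|H\|_F^2$, the minimizers repel the iterates, which settle along the top eigenvector and push $\lambda_{\max}$ up. We give the corresponding flows for ZOSA and construct losses on which it multiplies the whole Hessian by an arbitrarily large factor. A change of baseline removes or reverses the effect without additional queries.

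## 1 Introduction

Zeroth-order (ZO) methods fine-tune large models using only forward passes (Malladi et al., 2023). FZOO (Dang et al., 2025) probes the loss in $m$ random directions and divides the resulting gradient estimate by the sample standard deviation of the $m$ losses. ZOSA (Fu et al., 2025) uses this normalized estimate twice: for an ascent step modelled on sharpness-aware minimization (SAM; Foret et al., 2021), and then for the descent step.

The purpose of ZOSA is to find flat minima. Fu et al. argue that it approximates SAM, and they assert that its output has nearly minimal Hessian trace. Their comparison with SAM takes $m\to\infty$, and their descent argument moves the standard deviation outside the expectation. Their prompt-tuning experiments, however, use $m\in\{4,8\}$ in up to a thousand dimensions. It has remained open which notion of sharpness, if any, the method reduces when $m\ll d$.

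We answer this question in the small-step limit. Our contributions are the following.

- **A limit equation.** We identify the high-dimensional dynamics of ZOSA, FZOO and z-score evolution strategies on general smooth losses (Theorem 4.1). The correlation between the estimate and its normalizer contributes at leading order.
- **The implicit bias.** We derive explicit flows along a manifold of minimizers (Theorem 4.3). They penalize the Hessian trace, but reward the Frobenius norm and, beyond a threshold, the top eigenvalue. A large SAM radius suppresses these rewards and leaves descent on the trace.
- **Unbounded sharpening.** At every SAM radius in our scaling, ZOSA can increase the top eigenvalue by any factor. At small radii it can do so to the whole Hessian (Theorem 5.1).
- **A remedy.** Centering the losses gives descent on the trace. With Gaussian probes, moving the baseline past the batch mean gives descent on any weighted geometric mean of the trace and the Frobenius norm (Corollary 4.4).

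## 2 Related Works

**Normalization by the loss spread.** Dang et al. (2025) relate FZOO to normalized SGD through second moments, and Ye and Luo (2026) prove convergence rates for adaptive ZO steps. Hoy et al. (2026) and Dailey et al. (2026) study the centered z-score update on linear and quadratic objectives. The closest observation to ours is due to Kaya and Hashemi (2026), who show that standardizing within a population of size $m$ changes the mean field by $O(1/m)$, apart from a scalar factor. They also show that low-rank probes can make an optimum repelling, by a different mechanism. We compute the effect of normalization at fixed $m$ and determine its long-time consequences. In policy gradient methods, Tucker et al. (2018) identify a bias caused by advantage normalization, and Chung et al. (2020) show that baselines affect more than variance.

**Implicit bias toward flat minima.** Full-batch SAM descends the top Hessian eigenvalue along the minimizers (Wen et al., 2023; see also Bartlett et al., 2023). For convex losses, the unnormalized two-point estimator finds minimizers of small Hessian trace (Zhang et al., 2025). Gong and Li (2025) obtain other sharpness measures by exponential tilting, and Song et al. (2026) study the effect of large ZO steps. These results do not cover normalization by the loss spread. Damian et al. (2021) and Li et al. (2022) construct gradient noise that makes SGD circulate along the minimizers. Our examples use a deterministic loss and standard probes.

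**Techniques.** Our approximate integration by parts follows the Malliavin–Stein method (Chatterjee, 2009; Nourdin and Peccati, 2009; Nourdin et al., 2010). The reduction to the manifold is a singular perturbation argument of Tikhonov type, carried out with constants independent of the dimension. The second example in Section 5 uses the idea behind Carathéodory's accessibility theorem for non-integrable one-forms.

## 3 Methodology

We define the algorithms in Section 3.1, explain the mechanism in Section 3.2, and compute the mean update in Section 3.3.

### 3.1 Preliminaries

We consider a sequence of deterministic losses $L:\mathbb R^d\to\mathbb R$, indexed by $d$. The Euclidean norm is written $|\cdot|$.

**Assumption 3.1 (Smoothness).** For each $p\ge1$, the operator norm of $\nabla^pL$ is bounded by a constant $M_p$ independent of $d$.

Only finitely many of these bounds are used. A probe $u$ is either standard Gaussian, in which case we set $\iota=0$, or uniform on $\{\pm1\}^d$, in which case we set $\iota=1$.

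**The algorithms.** Fix $m\ge3$. Given independent probes $u_1,\dots,u_m$, let $l_0=L(\theta)$ and $l_i=L(\theta+\epsilon u_i)$. Let $\bar l$ and $S^2=\frac1{m-1}\sum_{i=1}^m(l_i-\bar l)^2$ be the mean and sample variance of $l_1,\dots,l_m$. Put $r=\epsilon\sqrt d$ and define

$$
\Psi(\theta)=\frac1m\sum_{i=1}^m\frac{l_i-\bar l+c(\bar l-l_0)}{\sqrt{S^2+(\tau r\epsilon)^2}}\,u_i,
\qquad
\theta_{n+1}=\theta_n-\frac\eta\epsilon\,\Psi'\!\Big(\theta_n+\frac\rho\epsilon\Psi(\theta_n)\Big).
\tag{1}
$$

Here $\Psi'$ is the same estimator with fresh probes. The parameter $c>2-m$ selects the baseline, and we write $k=m-2+c$.

- The choice $c=1$ gives the numerator $l_i-l_0$. This is ZOSA, and it is FZOO when $\rho=0$.
- The choice $c=\rho=0$ is the z-score evolution strategy.

The constant $\tau>0$ is a smooth guard against division by zero, and we eventually send it to zero. Our $S$ is the one used by FZOO and by the text and analysis of Fu et al. Their pseudocode also includes $l_0$ in the standard deviation. That is a different statistic, which we do not study.

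**Scaling.** We keep $m$, $r\in(0,1]$ and $\varrho\ge0$ fixed, and set

$$
\epsilon=r/\sqrt d,\qquad \rho=\varrho\,\epsilon^2/\sqrt d,\qquad \eta=h\epsilon .
$$

Thus $r$ is the length of a probe displacement. Property 3.3 shows that this scaling of $\rho$ keeps the actual ascent displacement of order one.

The smoothed loss, the smoothing gap and the loss spread are defined by

$$
F(\theta)=\mathbb E L(\theta+\epsilon u),\qquad \mu=F-L,\qquad \nu(\theta)^2=\epsilon^{-2}\operatorname{Var}L(\theta+\epsilon u).
$$

### 3.2 Motivation

Each difference $l_i-l_0$ is the sum of the gap $\mu$, which is typically of order one, and a fluctuation of order $d^{-1/2}$. Without normalization the gap does not affect the mean update, because it multiplies a centered vector.

With normalization, the gap multiplies $\sum_iu_i/S$, which is not centered. When $\mu>0$, every probe looks bad, so the iterate moves away from all of them. It moves farthest when $S$ is small, which tends to happen when the probes land where the loss varies little. On average, the iterate is pushed toward larger spread.

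### 3.3 Understanding the Normalized Estimate

Let $\chi$ be the sample standard deviation of $m$ independent standard normal variables, and let $\gamma=\mathbb E[1/\chi]/m<\infty$. With $w=\nu^2\chi^2+\tau^2r^2$, put

$$
P=\tfrac1m\mathbb E\big[(k+1)w^{-1/2}-\nu^2\chi^2w^{-3/2}\big],\qquad Q=\tfrac1m\mathbb E\big[\chi^2w^{-3/2}\big].
$$

Let $a_F=\operatorname{tr}\nabla^2F/d$. Rademacher probes are sensitive to alignment with the coordinate axes, which we measure by

$$
\Delta(\theta)^2=\|\nabla F\|_4^4+\big|(\operatorname{diag}\nabla^2F-a_FI)\nabla F\big|^2 .
$$

This is small when the gradient is spread over many coordinates and the Hessian has a nearly constant diagonal. It plays no role for Gaussian probes. In the next two statements, $C$ depends only on $(M_p),m,c,r,\tau,\varrho$.

**Property 3.2 (Mean of the estimate).** *For every $\theta$, we have $|\mathbb E\Psi(\theta)-V(\theta)|\le C(d^{-1/2}+\iota\Delta(\theta))$, where*

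$$
V=P\,\nabla F-c\mu Q\big(\tfrac12\nabla(\nu^2)-\iota a_F\nabla F\big).
\tag{2}
$$

The proof is in Appendix A.2. For Gaussian probes, $c=1$ and $\tau\to0$, the field becomes

$$
V=\frac{\gamma(m-1)}{\nu}\Big(\nabla F-\frac{F-L}{m-1}\,\nabla\log\nu\Big).
$$

To first order, SAM with radius $R$ follows $\nabla F+R\nabla|\nabla F|$. Since $\nu$ is the algorithm's proxy for $|\nabla F|$, normalization acts like SAM with the *negative* radius $-\mu/((m-1)\nu)$ wherever $\mu>0$.

**Property 3.3 (The ascent step is isotropic smoothing).** *Let $\omega$ be uniform on the unit sphere and independent of $\chi$. Define*

$$
W(\theta)=\mathbb E\,V(\theta+\beta\omega),\qquad
\beta=\frac{c\varrho\,\mu(\theta)}{\sqrt{m(\nu(\theta)^2\chi^2+\tau^2r^2)}} .
\tag{3}
$$

*Put $B=|c|\varrho\sup|\mu|/(\sqrt m\,\tau r)$ and $\bar\Delta(\theta)=\sup_{|t|\le B}(\mathbb E\Delta(\theta+t\omega)^2)^{1/2}$. Then*

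$$
\Big|\mathbb E\,\Psi'\!\Big(\theta+\frac\rho\epsilon\Psi(\theta)\Big)-W(\theta)\Big|\le C\big(d^{-1/4}+\iota\bar\Delta(\theta)\big).
$$

The proof is in Appendix A.3.

## 4 Analysis

### 4.1 Convergence to the Limit Equation

**Theorem 4.1 (High-dimensional limit).** *Under Assumption 3.1, let $\theta(t)$ solve $\dot\theta=-W(\theta)$ with $\theta(0)=\theta_0$. For every $T>0$ and $h\le1$, the iterates (1) satisfy*

$$
\mathbb E\max_{n\le T/h}|\theta_n-\theta(nh)|\le C\Big(d^{-1/4}+d\sqrt h+\iota\sup_{t\le T}\bar\Delta(\theta(t))\Big),
$$

*where $C$ depends only on $T,(M_p),m,c,r,\tau,\varrho$.*

**Remarks.** The bound controls the full parameter vector and requires no convexity. Incoherence is needed only along the deterministic solution. The proof is in Appendix B.1.

### 4.2 Implicit Bias along the Minimizers

#### 4.2.1 Problem Setup and Notation

Let $H=\nabla^2L$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and set

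$$
a=\frac{\operatorname{tr}H}{d},\qquad f^2=\frac{\|H\|_F^2}{d},\qquad b^2=\frac{\|H-\iota\operatorname{diag}H\|_F^2}{d}.
$$

We write a point near a manifold $\Gamma$ of minimizers as $y+rx$, with $y\in\Gamma$ and $x$ normal to $\Gamma$ at $y$. The displacement enters the coefficients below through $G=|H(y)x|^2$. Define

$$
n_0=G+\frac{b^2}2,\qquad \beta_0^2=\frac{c^2\varrho^2a^2}{4mn_0\chi^2},\qquad n=n_0+\beta_0^2f^2,
$$

$$
I_p=\mathbb E\,n^{-p/2},\qquad K_p=\mathbb E[\beta_0^2n^{-p/2}]\qquad(p=1,3).
$$

For $c>0$, define the *critical curvature*

$$
\Lambda(G)=\iota a+\frac{2kI_1}{caI_3}.
$$

**Assumption 4.2 (A manifold of minimizers).** There is $\kappa>0$, independent of $d$, with the following properties. The set $\Gamma$ is a smooth manifold of local minimizers with reach at least $\kappa$, so the nearest-point projection $\pi$ is defined within distance $\kappa$. On $\Gamma$, the kernel of $H$ is the tangent space, the nonzero eigenvalues are at least $\kappa$, and $b\ge\kappa$. In addition, one of the following holds throughout $\Gamma$.

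- **(S) Stable phase.** At $G=0$, every nonzero eigenvalue $\lambda$ satisfies $kI_1-\frac{ca}2I_3(\lambda-\iota a)\ge\kappa$. We set $G(y)=0$ and $x_*(y)=0$.
- **(D) Displaced phase.** We have $c>0$ and $\lambda_1-\lambda_2\ge\kappa$. A continuous function $G(y)\in[\kappa,1/\kappa]$ satisfies $\Lambda(G)=\lambda_1$ and $\partial_G\Lambda(G)\ge\kappa$. We set $x_*(y)=\sqrt G\,v_1/\lambda_1$, where $v_1(y)$ is a continuous unit top eigenvector.

For $c>0$, condition (S) says that $\lambda_1<\Lambda(0)$ with a margin. Let $\Pi_y$ be the orthogonal projection onto the tangent space. The *slow flow* is

$$
\boxed{\ \dot y=\gamma\,\Pi_y\Big[-\alpha_1\nabla a+\alpha_2\nabla(b^2)+\alpha_3\nabla(f^2)+2G\alpha_2\nabla\log\lambda_1\Big]\ }
\tag{4}
$$

where the last term is absent in phase (S). The coefficients are evaluated at $G=G(y)$:

$$
\alpha_1=\frac k2(I_1+K_1)+\frac{\iota ca^2}4(I_3+K_3),\qquad \alpha_2=\frac{ca}8I_3,\qquad \alpha_3=\frac{ca}4K_3 .
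$$

**Theorem 4.3 (Implicit bias).** *Suppose Assumption 3.1 holds. Let $y(t)$, $0\le t\le T$, solve (4), and suppose Assumption 4.2 holds within distance $\kappa$ of this curve. There is $\kappa'>0$, independent of $d,r,\tau$, with the following property.*

*Fix $\zeta>0$. Take $\tau$ sufficiently small, then $r$ sufficiently small, then $d$ sufficiently large. If $\theta_0=y(0)+rx_0$, with $x_0$ normal and $|x_0-x_*(y(0))|\le\kappa'$, then $\theta=\theta(t/r)$ stays within $O(r)$ of $\Gamma$ and satisfies*

$$
|\pi(\theta)-y(t)|\le\zeta\quad(0\le t\le T),\qquad
|\theta-\pi(\theta)-rx_*(y(t))|\le\zeta r\quad(\zeta\le t\le T).
$$

*If $c>0$ and $\partial_G\Lambda\ge\kappa$ for all $G\ge0$, the conclusion holds for every normal $x_0$ with $|x_0|\le1/\kappa$, provided in phase (D) that $\langle x_0,v_1\rangle\ge\kappa$.*

The proof is in Appendix B.2. By Theorem 4.1, the same conclusions hold for $\theta_{\lfloor t/(rh)\rfloor}$ with probability tending to one as $d\to\infty$, provided $d^2h\to0$ and $\iota\sup\bar\Delta\to0$ along the solution.

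**Remarks.** For ZOSA, $\alpha_1,\alpha_2>0$ and $\alpha_3\ge0$ at every $\varrho$. Thus only the trace is penalized. In phase (D), the top eigenvalue enters with weight of order one, whereas any single eigenvalue enters $a$ with weight $1/d$. The sign of this term is opposite to that in the SAM flow of Wen et al. (2023).

**Corollary 4.4 (Explicit regularizers).** *The following hold in the setting of Theorem 4.3. Here "descends $R$" means that (4) is a positive multiple of $-\Pi_y\nabla R$.*

1. ***FZOO** ($c=1$, $\varrho=0$). The phase is (S) when $a(\lambda_1-\iota a)<(m-1)b^2$, and the flow then descends*

$$
\frac{a^{m-1}}{\sqrt{(m-2)b^2+\iota a^2}} .
$$

   *When the inequality is reversed and $\lambda_1$ is separated from $\lambda_2$, the phase is (D). The flow is then a positive multiple of*

$$
-\Pi_y\Big[\nabla\Big(a-\frac{b^2}{2\lambda_1}\Big)-\frac{a(\lambda_1-\iota a)}{2(m-1)\lambda_1}\nabla\log\lambda_1\Big].
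\tag{5}
$$

2. ***ZOSA with a large radius** ($c=1$). For large $\varrho$, condition (S) holds and $(\alpha_2+\alpha_3)/\alpha_1=O(\varrho^{-2})$. After rescaling time, the flow converges to descent on $\operatorname{tr}H$ as $\varrho\to\infty$.*

3. ***Centered baseline** ($c=0$). Condition (S) holds, and the flow descends $\operatorname{tr}H$.*

4. ***Reflected baseline** ($2-m<c<0$, $\varrho=0$, Gaussian probes). Condition (S) holds, and the flow descends $(\operatorname{tr}H)^{m-2-|c|}\|H\|_F^{|c|}$.*

Strict inequalities are understood with a margin independent of $d$. The proof is in Appendix B.3.

Part 2 gives a local justification for the ascent step of ZOSA: its random smoothing overwhelms the sharpening caused by normalization. The synthetic experiments of Fu et al. use a large value of $\varrho$. Part 3 obtains the same regularizer with one batch of probes instead of two.

## 5 Synthetic Functions

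The next theorem concerns the stochastic iterates and has no incoherence hypothesis.

**Theorem 5.1 (Unbounded sharpening).** *Let $c=1$, $m\ge3$ and $A>1$, with either probe distribution. In each case below there are losses $L\ge0$, defined for $d$ a large power of two and satisfying Assumption 3.1, with a segment of global minimizers from $y_0$ to $y_1$.*

1. *For any given $\varrho\ge0$, we have $\lambda_1(y_1)=A\lambda_1(y_0)$, and all other eigenvalues are constant along the segment.*
2. *For $0\le\varrho\le\varrho_0$, where $\varrho_0>0$ depends only on $m$, we have $\nabla^2L(y_1)=A'\nabla^2L(y_0)\ne0$ for some $A'\ge A$.*

*In both cases, fix $\zeta>0$, take $\tau$ and then $r$ sufficiently small, and let $d\to\infty$ with $d^2h\to0$. Started at a suitable point within $\zeta$ of $y_0$, ZOSA stays within $\zeta$ of the segment until it comes within $\zeta$ of $y_1$, with probability tending to one.*

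The proof is in Appendix C. In the first example, ZOSA performs gradient ascent on the quantity that SAM descends. In the second, it increases every sharpness measure that grows when the Hessian is scaled up, including the trace and all matrix norms. This happens even though $\rho/\epsilon+\epsilon\sqrt d$, the error term in the trace assertion of Fu et al., is arbitrarily small.

## 6 Conclusion

With a fixed number of probes in high dimension, dividing one-sided differences by their standard deviation creates a force toward larger loss spread. We computed this force and the implicit bias it produces. The ascent step of ZOSA counteracts it through smoothing, and centering the losses removes it.

Our results assume a deterministic loss and $h\ll d^{-2}$. The manifold results also assume $\|H\|_F^2\asymp d$. They do not cover larger steps, where the noise of the updates matters, and we have not measured the effect in language models.

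## A Additional Material for Section 3

All constants in this appendix are independent of $d$ and $\theta$. We repeatedly use $\epsilon\sqrt d\le1$.

### A.1 Approximate Integration by Parts

For Gaussian probes, let $D=\nabla_u$. On the cube, let $D_jY=\frac12(Y|_{u_j=1}-Y|_{u_j=-1})$. Expansion in Hermite or Walsh polynomials gives the standard relations

$$
\mathbb E[uY]=\mathbb E\,DY,\qquad \operatorname{Var}Y\le\mathbb E|DY|^2,\qquad
\operatorname{Cov}(Y,Y')=\int_0^1\mathbb E\langle DY(u),DY'(u^t)\rangle\,dt .
\tag{6}
$$

Here $u^t$ is the usual $t$-correlated copy of $u$.

We also use the following bound. If the argument of a smooth function $\phi$ consists of $d$ independent, uniformly bounded blocks, then the Efron–Stein inequality and Taylor's formula give

$$
\operatorname{Var}\phi\le C\,\mathbb E|\nabla\phi|^2+Cd\sup\|\nabla^2\phi\|^2 .
\tag{7}
$$

The supremum is over the convex hull of the support. For a Gaussian argument with bounded covariance, the Poincaré inequality gives (7) without the last term (Boucheron et al., 2013, Chapter 3).

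Put $z=\theta+\epsilon u$. Call $X$ *admissible* if $X=(\Phi(z)-\mathbb E\Phi(z))/\epsilon$ for a function $\Phi$ satisfying Assumption 3.1. Bounded linear combinations of admissible variables are admissible, and so is $\langle v,u\rangle$ for bounded $v$. Write $g(X)=\mathbb E[uX]$.

For Gaussian probes, $DX=\nabla\Phi(z)$. On the cube, let $z^j$ be $z$ with $u_j$ replaced by $0$. Expanding both $D_jX$ and $\partial_j\Phi(z)$ at $z^j$ gives

$$
D_jX=\partial_j\Phi(z)-\epsilon u_j\partial_j^2\Phi(z^j)-\frac{\epsilon^2}3\partial_j^3\Phi(z^j)+O(\epsilon^3).
\tag{8}
$$

In both cases it follows that

$$
|DX|\le C,\quad \|X\|_{L^4}\le C,\quad \|D_jX-g_j(X)\|_{L^4}\le C\epsilon,\quad |g(X)-\mathbb E\nabla\Phi(z)|\le C\epsilon .
\tag{9}
$$

The first bound is immediate. For the second, apply the variance inequality in (6) to $X$ and then to $X^2$, using $|D(X^2)|\le C(1+|X|)$. The third follows from the second, applied with $\partial_j\Phi$ in place of $\Phi$. For the fourth, the second term of (8) has mean zero, and the later terms are $O(\epsilon^2)$ in each coordinate.

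**Lemma A.1.** *If $X,Y$ are admissible and $|\psi'|,|\psi''|\le1$, then*

$$
\big|\mathbb E[Y\psi(X)]-\mathbb E[XY]\,\mathbb E\psi'(X)\big|\le C\Big(\epsilon+\iota\sum_jg_j(X)^2|g_j(Y)|\Big).
$$

*Proof.* Apply the covariance identity in (6) to $\psi(X)$ and $Y$. We have $D_j\psi(X)=\psi'(X)D_jX+O(\iota(D_jX)^2)$. By (9), the remainder contributes at most

$$
C\iota\sum_j(g_j(X)^2+\epsilon^2)(|g_j(Y)|+\epsilon),
$$

which is within the stated bound.

The main term is $\int_0^1\mathbb E[\psi'(X)Z_t]\,dt$, where $Z_t=\langle DX(u),DY(u^t)\rangle$ and $\int_0^1\mathbb EZ_t\,dt=\mathbb E[XY]$. It therefore suffices to show that $\operatorname{Var}Z_t\le C\epsilon^2$.

By (8), $DX=\Xi_X(\epsilon u)+O(\epsilon)$ in Euclidean norm, where

$$
\Xi_X(w)=\nabla\Phi(\theta+w)-\iota\operatorname{diag}(\nabla^2\Phi(\theta+w))\,w .
$$

This map and its derivatives are bounded on the unit ball, and everywhere if $\iota=0$. Hence $\langle\Xi_X(\epsilon u),\Xi_Y(\epsilon u^t)\rangle$ has gradient $O(\epsilon)$ and Hessian $O(\epsilon^2)$ as a function of $(u,u^t)$. Apply (7) to the blocks $(u_j,u_j^t)$. ∎

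**Lemma A.2.** *Let $X$ be admissible, and test against functions with $|\psi''|,|\psi'''|\le1$. Then the law of $X$ is*

1. *within $C(\epsilon+\iota\|g(X)\|_4^2)$ of $\mathcal N(0,\operatorname{Var}X)$, and*
2. *within $C\epsilon$ of a symmetric law.*

*Proof.* Suppose $X=X'+Y$, with $X',Y$ admissible and uncorrelated. Let $Z\sim\mathcal N(0,\operatorname{Var}Y)$ be independent of $u$. Differentiate $\mathbb E\psi(X'+Y\cos t+Z\sin t)$ in $t\in[0,\pi/2]$. Apply Lemma A.1 to the term containing the factor $Y$, and Gaussian integration by parts to the term containing the factor $Z$. The main terms are $\mp\sin t\cos t\operatorname{Var}Y\,\mathbb E\psi''$, and they cancel. Only the error in Lemma A.1 remains.

For part 1, take $X'=0$ and use $\|g\|_3^3\le|g|\|g\|_4^2$. For part 2, take $X'=\langle g(X),u\rangle$. Then $g(Y)=0$, and $X'+Z$ is symmetric. ∎

### A.2 Proof of Property 3.2

Write $l_i=F+\epsilon X_i$. The $X_i$ are independent and admissible, with variance $\nu^2$. For $x\in\mathbb R^m$, with mean $\bar x$ and sample standard deviation $s(x)$, put

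$$
q(x)=(s(x)^2+\tau^2r^2)^{-1/2},\qquad p_i(x)=(x_i-(1-c)\bar x)\,q(x).
$$

The function $q$ is even, symmetric, and invariant under a common shift of its arguments. It and all its derivatives remain bounded after multiplication by $1+s(x)$. Consequently, for any fixed index $i'$, each derivative of $p_i$ is bounded by $C(1+\sum_{j\ne i'}|x_j|)$. We may therefore apply Lemmas A.1 and A.2 to these functions one variable at a time.

Fix a unit vector $v$. Abbreviate $u=u_1$, $X=X_1$, $g=g(X)$, $U=\langle v,u\rangle$ and $e=\epsilon+\iota\|g\|_4^2$. By (9), $g=\nabla F+O(\epsilon)$, so $e\le C(\epsilon+\iota\Delta)$. Exchangeability gives

$$
\langle v,\mathbb E\Psi\rangle=\mathbb E[p_1U]+\frac{c\mu}\epsilon\,\mathbb E[\psi(X)U],
\qquad \psi(x)=\mathbb E\,q(x,X_2,\dots,X_m).
\tag{10}
$$

Let $Z\sim\mathcal N(0,\nu^2I_m)$. The two lemmas give

$$
\mathbb E[p_1U]=\partial_vF\;\mathbb E\,\partial_1p_1(Z)+O(e).
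\tag{11}
$$

The second expectation in (10) must be computed to accuracy $O(\epsilon e)$. We do this in three steps.

**Step 1: a chain rule.** We claim that

$$
\mathbb E[\psi(X)U]=\mathbb E[\psi'(X)\langle v,DX\rangle]+O(\epsilon e).
\tag{12}
$$

This is exact for Gaussian probes. On the cube, write $X=X^j+u_jD_jX$, where neither $X^j$ nor $D_jX$ depends on $u_j$. The error formula for the trapezoid rule gives

$$
\mathbb E[u_j\psi(X)]-\mathbb E[\psi'(X)D_jX]
=-\frac14\mathbb E\Big[(D_jX)^3\int_{-1}^1(1-t^2)\,\psi'''(X^j+tD_jX)\,dt\Big].
$$

On the right, replace $D_jX$ by $g_j$ and $X^j$ by the admissible variable $X-g_ju_j$. By (9), this costs $O(\epsilon(g_j^2+\epsilon^2))$.

What remains is $-g_j^3/4$ times the expectation, at independent admissible variables, of the function

$$
x\longmapsto\int_{-1}^1(1-t^2)\,\partial_1^3q(x_1+tg_j,x_2,\dots,x_m)\,dt .
$$

This function is odd, so Lemma A.2(2) bounds its expectation by $C\epsilon$. Finally, $\sum_j|v_j|\epsilon(g_j^2+\epsilon^2)\le\epsilon e$. This proves (12).

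**Step 2: fluctuations of $\langle v,DX\rangle$.** Define the admissible variable

$$
Y=\frac{\partial_vL(z)-\partial_vF(\theta)}\epsilon-\iota\sum_jv_j\,\partial_j^2F(\theta)\,u_j .
$$

We claim that

$$
\langle v,DX\rangle=\text{constant}+\epsilon Y+O_{L^2}(\epsilon^2).
\tag{13}
$$

Again this is exact for Gaussian probes. On the cube, multiply (8) by $v_j$ and sum. Each $\partial_j^3L(z^j)$ has standard deviation $O(\epsilon)$. Hence the last two terms of (8) contribute a constant plus $O_{L^2}(\epsilon^3\sqrt d)$.

The remaining discrepancy is $-\epsilon\sum_jv_ju_jR_j$, where $R_j=\partial_j^2L(z^j)-\partial_j^2F(\theta)$. The variable $R_j$ does not depend on $u_j$, and $\|R_j\|_{L^2}+|DR_j|\le C\epsilon$. Therefore

$$
\begin{aligned}
\mathbb E\Big(\sum_jv_ju_jR_j\Big)^2
&=\sum_jv_j^2\,\mathbb ER_j^2+\sum_{i\ne j}v_iv_j\,\mathbb E[D_iR_j\,D_jR_i]\\
&\le\sum_jv_j^2\big(\mathbb ER_j^2+\mathbb E|DR_j|^2\big)\le C\epsilon^2 .
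\end{aligned}
$$

This proves (13).

**Step 3: cancellation of the constant.** Shift invariance gives $\sum_i\partial_iq=0$. By exchangeability, $\mathbb E\psi'(X)=0$ exactly. Thus the constant in (13) does not contribute to (12), and the two lemmas yield

$$
\frac1\epsilon\mathbb E[\psi(X)U]=\mathbb E[XY]\;\mathbb E\,\partial_1^2q(Z)+O(e).
\tag{14}
$$

Differentiating $\nu^2=\mathbb EX^2$ in $\theta$ gives

$$
\mathbb E[XY]=\tfrac12\partial_v(\nu^2)-\iota\langle v,\operatorname{diag}(\nabla^2F)g\rangle
=\tfrac12\partial_v(\nu^2)-\iota a_F\partial_vF+O(\epsilon+\iota\Delta).
$$

**The coefficients.** We have $x\cdot\nabla q=-s^2q^3$, and hence $\sum_i\partial_ip_i=(k+1)q-s^2q^3$. Since $s(Z)$ has the law of $\nu\chi$, this gives $\mathbb E\partial_1p_1(Z)=P$. Gaussian integration by parts gives

$$
\nu^2\,\mathbb E\partial_1^2q(Z)=\tfrac1m\mathbb E[Z\cdot\nabla q(Z)]=-\nu^2Q .
$$

So $\mathbb E\partial_1^2q(Z)=-Q$, including at $\nu=0$ by continuity. Substituting (11) and (14) into (10) and taking the supremum over $v$ completes the proof. ∎

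### A.3 Proof of Property 3.3

Every directional derivative of $\nu^2$, of any fixed order, is a sum of covariances of admissible variables and is therefore bounded. The coefficients $P,Q$ are smooth in $\nu^2\ge0$. It follows that $V$ and $\Delta^2$ are bounded and have bounded derivatives, and that $W$ is bounded and Lipschitz. The function $\Delta$ is the norm of a Lipschitz vector-valued map, so $\Delta$ and $\bar\Delta$ are Lipschitz.

Let $\xi=m^{-1/2}\sum_iu_i$ and $\hat\beta=c\varrho\mu\,q(X_1,\dots,X_m)/\sqrt m$. Then $|\hat\beta|\le B$, and the ascent displacement is

$$
\delta=\frac\rho\epsilon\Psi=\hat\beta\frac{\xi}{\sqrt d}+\frac{\varrho\epsilon}{m\sqrt d}\sum_ip_iu_i .
$$

The last term has expected norm $O(\epsilon)$.

For a scalar function $\Phi$ with bounded derivatives, put $\bar\Phi(t)=\mathbb E\Phi(\theta+t\omega)$. We claim that

$$
\mathbb E\sup_{|t|\le B}\big|\Phi(\theta+t\xi/\sqrt d)-\bar\Phi(t)\big|\le Cd^{-1/2}.
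\tag{15}
$$

By (7), the $t$-derivative $\langle\nabla\Phi(\theta+t\xi/\sqrt d),\xi/\sqrt d\rangle$ has variance $O(1/d)$. Integrating from $t=0$ proves (15) with $\mathbb E\Phi(\theta+t\xi/\sqrt d)$ in place of $\bar\Phi(t)$.

To compare these two means, replace the coordinates of $\xi$ by standard normal variables one at a time. The first two moments agree, so the total cost is $d\cdot O(d^{-3/2})$. For a Gaussian $\xi$, replacing $\xi/\sqrt d$ by $\xi/|\xi|$ costs another $O(d^{-1/2})$. This proves (15).

Because (15) is uniform in $t$, it applies at $t=\hat\beta$ even though $\hat\beta$ depends on $\xi$. Taking $\Phi=\Delta^2$ gives $\mathbb E\Delta(\theta+\delta)\le\bar\Delta(\theta)+Cd^{-1/4}$.

Now apply Property 3.2 conditionally on $\delta$, and use (15) with $\Phi=\langle v,V\rangle$. We obtain

$$
\langle v,\mathbb E\Psi'(\theta+\delta)\rangle=\mathbb E\bar\Phi(\hat\beta)+O(d^{-1/4}+\iota\bar\Delta(\theta)).
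$$

Finally, $\bar\Phi(\hat\beta)$ is a function of $X_1,\dots,X_m$ with bounded derivatives. Lemma A.2(1) replaces these variables by normal ones within the same error. This replaces $\hat\beta$ by $\beta$ and gives $\langle v,W(\theta)\rangle$. ∎

## B Additional Material for Section 4

### B.1 Proof of Theorem 4.1

Write

$$
\theta_{n+1}=\theta_n-h\big(W(\theta_n)+E_n+\Xi_n\big),
$$

where $E_n$ is the bias bounded in Property 3.3 and $\Xi_n$ is a martingale difference. The weights in $\Psi$ are $O(\epsilon^{-1}+\sum_i|X_i|)$, so (9) gives $\mathbb E|\Xi_n|^2\le Cd^2$. By Doob's inequality,

$$
\mathbb E\max_{n\le T/h}\Big|h\sum_{j<n}\Xi_j\Big|\le Cd\sqrt h .
$$

Since $\bar\Delta$ is Lipschitz,

$$
|E_n|\le C\big(d^{-1/4}+\iota\bar\Delta(\theta(nh))+|\theta_n-\theta(nh)|\big).
$$

The field $W$ is bounded and Lipschitz, so one Euler step has error $O(h^2)$. The discrete Grönwall inequality completes the proof. ∎

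### B.2 Proof of Theorem 4.3

In this proof, constants are independent of $d$ and $r$. They depend on $\tau$ only where indicated. Note that $f\ge b\ge\kappa$ and $a\ge f^2/M_2$ on $\Gamma$.

**Step 1: expansion in the probe length.** Taylor's formula gives

$$
\mu=\tfrac12r^2a+O(r^3),\qquad\nabla\mu=\tfrac12r^2\nabla a+O(r^3),\qquad a_F=a+O(r).
$$

Decompose

$$
\frac{L(\theta+\epsilon u)-F}{\epsilon}=\langle\nabla L,u\rangle+\frac\epsilon2\big(u^\top Hu-\operatorname{tr}H\big)+R .
$$

The first two terms are uncorrelated, with variances $|\nabla L|^2$ and $r^2b^2/2$. The $\theta$-derivative of the second term in a unit direction $v$ has $L^2$ norm $O(r)$.

As a function of $u$, the centered remainder $R$ has gradient $O(\epsilon^2|u|^2)$ and Hessian $O(\epsilon^2|u|)$. By (7), $\|R\|_{L^2}=O(r^2)$. The same argument applies to $\partial_vR$. Consequently,

$$
\begin{aligned}
\nu^2&=|\nabla L|^2+\tfrac12r^2b^2+O(r^2|\nabla L|+r^3),\\
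\tfrac12\partial_v(\nu^2)&=\langle Hv,\nabla L\rangle+\tfrac14r^2\partial_v(b^2)+O(r^2|\nabla L|+r^2|Hv|+r^3).
\end{aligned}
$$

Now evaluate at $y+rz$, with $y\in\Gamma$ and $z\in\mathbb R^d$ bounded. With $H,a,b$ evaluated at $y$, we get $\mu=r^2a/2+O(r^3)$ and

$$
\nabla F=rHz+O(r^2),\quad
\nu^2=r^2\big(|Hz|^2+\tfrac12b^2\big)+O(r^3),\quad
\tfrac12\nabla(\nu^2)=rH^2z+O(r^2).
\tag{16}
$$

If $v$ is a unit tangent vector at $y$, then $Hv=0$. Writing $H_v=\partial_vH(y)$, we obtain the finer estimates

$$
\begin{aligned}
\partial_vF&=\tfrac12r^2\big(\langle z,H_vz\rangle+\partial_va\big)+O(r^3),\\
\tfrac12\partial_v(\nu^2)&=r^2\big(\langle H_vz,Hz\rangle+\tfrac14\partial_v(b^2)\big)+O(r^3).
\end{aligned}
\tag{17}
$$

**Step 2: averaging over the ascent step.** Let $\theta=y+rx$, with $x$ normal and bounded. Up to an error $O_\tau(r)$, the point $\theta+\beta\omega$ corresponds to

$$
z=x+\beta_\tau\omega,\qquad\beta_\tau=\frac{c\varrho a}{2\sqrt{m(n_0\chi^2+\tau^2)}} .
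$$

This $z$ is bounded for fixed $\tau$. For a unit vector $w$ and a matrix $A$ of bounded operator norm, the second and fourth moments of $\omega$ give

$$
\langle w,\omega\rangle=O_{L^2}(d^{-1/2}),\qquad
\langle\omega,A\omega\rangle=\operatorname{tr}A/d+O_{L^2}(d^{-1/2}).
$$

We may therefore replace each linear form in $z$ by its value at $x$, and each form $\langle z,Az\rangle$ by $\langle x,Ax\rangle+\beta_\tau^2\operatorname{tr}A/d$. The traces that occur are

$$
\operatorname{tr}H^2/d=f^2,\qquad\operatorname{tr}H_v/d=\partial_va,\qquad\operatorname{tr}(H_vH)/d=\tfrac12\partial_v(f^2).
$$

At $\nu^2=r^2n$, the quantities $rP$ and $r^3Q$ depend only on $n$ and $\tau$. They are bounded by $Cn^{-1/2}$ and $Cn^{-3/2}$, and they converge to $\gamma kn^{-1/2}$ and $\gamma n^{-3/2}$ as $\tau\to0$.

The integrands in the remaining expectation over $\chi$ are bounded by $C(1+1/\chi)$, because $\beta_\tau^2(n_0+\beta_\tau^2f^2)^{-1/2}\le|\beta_\tau|/f$. This bound is integrable for $m\ge3$. Dominated convergence therefore applies, uniformly on compact ranges of $(a,b,f,G)$.

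Substituting (16) and (17) into (2) and (3) now gives

$$
W(y+rx)=N_y(x)+O(\varpi),\qquad \Pi_yW(y+rx)=r\big(\mathcal T_y(x)+O(\varpi)\big),
\tag{18}
$$

where $\varpi=o_{\tau\to0}(1)+C_\tau(r+d^{-1/2})$. The normal field is

$$
N_y(x)=\gamma\Big[kI_1-\frac{ca}2I_3(H-\iota a)\Big]Hx,
$$

and the tangential field is determined by

$$
\begin{aligned}
\gamma^{-1}\langle v,\mathcal T_y(x)\rangle={}&\alpha_1\partial_va-\alpha_2\partial_v(b^2)-\alpha_3\partial_v(f^2)\\
&+\frac12\Big(kI_1+\frac{\iota ca^2}2I_3\Big)\langle x,H_vx\rangle-\frac{ca}2I_3\langle H_vx,Hx\rangle .
\end{aligned}
\tag{19}
$$

All coefficients are evaluated at $G=|Hx|^2$. They are smooth in $(a,b,f,G)$, since the logarithmic derivatives of $n$ and $\beta_0^2$ are bounded uniformly in $\chi$.

**Step 3: the normal equilibrium.** In phase (S), $N_y(0)=0$. The Jacobian there is symmetric, with eigenvalues at least $\gamma\kappa^2$ on the normal space.

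For $c>0$, put $\sigma(G)=\gamma caI_3/2>0$. Then

$$
N_y(x)=\sigma(G)\,(\Lambda(G)-H)Hx .
\tag{20}
$$

In particular, $x=0$ is repelling along $v_1$ when $\lambda_1>\Lambda(0)$. In phase (D), $N_y(x_*)=0$, and the Jacobian is diagonal in an eigenbasis of $H$. Its entries on the normal space are $2\sigma G\lambda_1\partial_G\Lambda$ along $v_1$, and $\sigma(\lambda_1-\lambda_j)\lambda_j$ along the other eigenvectors. These entries are bounded below by a positive constant.

The second derivatives of $N_y$ are bounded on bounded sets. In both phases there is therefore $\kappa'>0$ such that

$$
\langle N_y(x),x-x_*\rangle\ge\kappa'|x-x_*|^2
\quad\text{for normal }x\text{ with }|x-x_*|\le2\kappa'.
\tag{21}
$$

In phase (D), the equation $\Lambda(G)=\lambda_1$ reads $kI_1+\iota ca^2I_3/2=caI_3\lambda_1/2$. Also, $\langle v_1,H_vv_1\rangle=\partial_v\lambda_1$. Hence the second line of (19), at $x=x_*$, equals

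$$
-\frac{ca}4I_3\lambda_1|x_*|^2\,\partial_v\lambda_1=-2G\alpha_2\,\partial_v\log\lambda_1 .
$$

Thus $-\mathcal T_y(x_*(y))$ is the right side of (4) in both phases. The spectral gaps and the implicit function theorem show that this field and $x_*(y)$ are Lipschitz in $y$, uniformly in $d$.

**Step 4: tracking.** Along $\dot\theta=-W(\theta)$, put $\tilde y=\pi(\theta)$ and $x=(\theta-\tilde y)/r$. We have $D\pi(\theta)=(I-\mathcal S)^{-1}\Pi_{\tilde y}$, where $\mathcal S$ is the shape operator in the direction $\theta-\tilde y$. The reach assumption gives $\|\mathcal S\|\le r|x|/\kappa$. By (18),

$$
\dot{\tilde y}=-r\big(\mathcal T_{\tilde y}(x)+O(\varpi)\big),\qquad
r\dot x=-N_{\tilde y}(x)+O(\varpi).
\tag{22}
$$

The point $x_*(\tilde y)$ moves at speed $O(r)$. As long as (21) applies, it follows that

$$
|x(t)-x_*(\tilde y(t))|\le\kappa'e^{-\kappa't/r}+C\varpi .
$$

Insert this in the first equation of (22) and apply Grönwall's inequality. The result is

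$$
\sup_{t\le T}|\tilde y(t/r)-y(t)|\le C_T\varpi .
$$

For small $\varpi$, these two bounds prevent the solution from leaving the region where they were derived. Choosing $\tau$, then $r$, then $d$ proves the first assertion.

**Step 5: the larger basin.** Suppose $c>0$ and $\partial_G\Lambda\ge\kappa$ everywhere. By (22), on bounded intervals of the fast time $s=t/r$, the displacement follows $x'=-N_{y(0)}(x)$ up to $O(\varpi)$. It suffices to show that this fast flow converges to $x_*$, uniformly in $d$ and in the allowed $x_0$.

In an eigenbasis, (20) reads

$$
x_j'=\sigma(G)(\lambda_j-\Lambda(G))\lambda_jx_j .
$$

In phase (S), all normal coordinates decay exponentially.

In phase (D), $G$ decreases whenever it exceeds $G(y(0))$, so $x$ stays bounded. For $j>1$ with $x_j\ne0$,

$$
\Big(\frac{\log|x_j|}{\lambda_j}-\frac{\log x_1}{\lambda_1}\Big)'=-\sigma(G)(\lambda_1-\lambda_j).
$$

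Since $x_1(0)\ge\kappa$, we obtain $|x_j(s)|\le C|x_j(0)|e^{-s/C}$. Hence $G=\lambda_1^2x_1^2+O(e^{-s/C})$.

Up to an error $O(e^{-s/C})$, the variable $\log x_1$ now obeys a scalar equation whose field points toward the nondegenerate equilibrium $\log|x_*|$. The error is integrable, so $\log x_1$ stays bounded. It then converges at a uniform exponential rate. ∎

### B.3 Proof of Corollary 4.4

If $c\varrho=0$, then $n=n_0$, $K_p=0$ and $I_3=I_1/n_0$. For $c>0$ this gives

$$
\Lambda(G)=\iota a+\frac{k(b^2+2G)}{ca},
$$

which is strictly increasing and yields the threshold in part 1. Condition (S) is automatic if $c=0$, or if $c<0$ and $\iota=0$.

In phase (S), the flow is

$$
\dot y=-\frac{\gamma aI_1}2\,\Pi_y\Big[\Big(k+\frac{\iota ca^2}{b^2}\Big)\nabla\log a-c\nabla\log b\Big].
$$

Direct differentiation, using $k-c=m-2$, shows that the bracket equals

$$
\frac{(m-2)b^2+\iota ca^2}{(m-2)b^2}\;\nabla\log\frac{a^k}{((m-2)b^2+\iota ca^2)^{c/2}} .
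$$

This proves parts 3 and 4 and the first half of part 1.

In phase (D), with $c=1$ and $\varrho=0$, we have $G=a(\lambda_1-\iota a)/(2k)-b^2/2$ and $\alpha_1=2\lambda_1\alpha_2$. Substitution into (4) gives (5).

For part 2, take $G=0$ and $\varrho\ge1$. Restricting expectations to $\chi\in[1,2]$ gives $I_1\ge1/(C\varrho)$ and $K_1\ge\varrho/C$. The inequality $n\ge\beta_0^2f^2$ gives $I_3\le C\varrho^{-3}$ and $K_3\le C\varrho^{-1}$. Hence $\Lambda(0)\ge\varrho^2/C$ and $(\alpha_2+\alpha_3)/\alpha_1\le C\varrho^{-2}$. ∎

## C Additional Material for Section 5

### C.1 A Family of Losses

Index the coordinates by $\mathbb F_2^{\log_2d}$. Let $v_0,\dots,v_{d-1}$ be the orthonormal Walsh basis, with $v_0$ constant. Every entry of these vectors is $\pm d^{-1/2}$.

For a real parameter $s$, let $H(s)$ be diagonal in this basis, with the following eigenvalues:

- $0$ on $v_0$;
- $\lambda(s)$ on $v_1$;
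- $a(s)(1+w(s))$ and $a(s)(1-w(s))$, each on half of the remaining vectors.

The functions $\lambda,a,w$ are smooth and independent of $d$, with $a>0$, $0<w<1$ and $\lambda>2a$. Define

$$
L(\theta)=\tfrac12\varphi(|\theta|^2)\;\theta^\top H(\langle v_0,\theta\rangle)\,\theta ,
$$

where $\varphi\ge0$ is smooth, compactly supported, and equal to one on a sufficiently large interval. Assumption 3.1 holds.

The line $\mathbb Rv_0$ consists of global minimizers, and $\nabla^2L(sv_0)=H(s)$ on the segment of interest. Up to errors $O(1/d)$ in $C^1$, the normalized trace is $a(s)$, and

$$
f^2=a^2(1+w^2),\qquad b^2=a^2(1-\iota+w^2).
$$

All inequalities used below are strict on compact intervals, so these errors do not affect them.

**Incoherence.** The translations of the index group that fix $v_1$ are coordinate permutations preserving $L$. Their common fixed space is $\operatorname{span}(v_0,v_1)$. The field $W$ commutes with these permutations, so a solution started at $y_0+rx_*(y_0)$ remains in this span.

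For a point $\theta$ on this solution, $\mathbb E\nabla F(\theta+t\omega)$ also lies in the span, and so has entries $O(d^{-1/2})$. By Lévy's concentration inequality, a Lipschitz function on the unit sphere has fourth central moment $O(d^{-2})$. Applying this to each coordinate gives $\mathbb E\|\nabla F(\theta+t\omega)\|_4^4=O(1/d)$.

The matrix $H(s)$ has constant diagonal. Where $\varphi=1$, every other term of $\nabla^2L$ is an outer product of $v_0$ with a bounded vector, so its diagonal entries are $O(d^{-1/2})$. Since $B=O(r/\tau)$, all points involved for Rademacher probes lie in this region when $r$ is small. Therefore $\bar\Delta=O(d^{-1/2})$ along the solution.

By Theorems 4.1 and 4.3, it remains to choose $\lambda,a,w$ so that phase (D) holds and the slow flow increases $s$.

### C.2 Proof of Theorem 5.1

For $c=1$, the critical curvature can be written as

$$
\Lambda(G)=\iota a+\frac{2kn_0}a\,J(z),\qquad
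z=\frac{\varrho^2a^2f^2}{4mn_0^2},\qquad
J(z)=\frac{\mathbb E(1+z/\chi^2)^{-1/2}}{\mathbb E(1+z/\chi^2)^{-3/2}} .
$$

Dominated convergence gives $J(z)\to1$ and $zJ'(z)\to0$ as $z\to0$. Hence

$$
\partial_G\Lambda=\frac{2k}a\big(J(z)-2zJ'(z)\big)\ge\frac ka
\tag{23}
$$

whenever $G$ is sufficiently large or $\varrho$ is sufficiently small.

**Part 1.** Take $a=1$, $w=\frac12$ and $\lambda(s)=\lambda_0e^s$ on a neighborhood of $[0,\log A]$, extended smoothly with $\lambda>2$. For $\lambda_0$ sufficiently large in terms of $m$ and $\varrho$, (23) provides a branch $G(s)$ satisfying (D). The first three terms of (4) are $O(1/d)$, so

$$
\dot s=2\gamma G\alpha_2+O(1/d).
$$

This is bounded below by a positive constant. The flow therefore reaches $s=\log A$ in bounded time.

**Part 2.** First let $\varrho=0$. Introduce the shape variables

$$
\ell=\frac a\lambda,\qquad p=\frac{b^2}{a\lambda}=\ell(1-\iota+w^2).
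$$

Work near $\ell=1/(4k)$ and $w=\frac12$. There, $(\ell,w)\mapsto(\ell,p)$ is a local diffeomorphism and $kp<1-\iota\ell$, so phase (D) holds.

The bracket in (5) corresponds to the one-form

$$
\Omega=\mathrm d\Big(a-\frac{ap}2\Big)-\frac{a(1-\iota\ell)}{2k}\,\mathrm d\log\frac a\ell
=aE\,(\mathrm d\log a-\vartheta),
$$

where

$$
E=1-\frac p2-\frac{1-\iota\ell}{2k}>0,\qquad
\vartheta=\frac{\mathrm dp}{2E}-\frac{(1-\iota\ell)\,\mathrm d\ell}{2k\ell E}.
$$

A direct calculation gives

$$
\mathrm d\vartheta=-\frac{1-2\iota\ell}{4k\ell E^2}\;\mathrm dp\wedge\mathrm d\ell\ne0 .
$$

By Stokes' theorem, a small circle in the $(\ell,p)$ plane, suitably oriented, satisfies $\oint\vartheta=2g$ for some $g>0$. Parametrize this circle smoothly by $s$ with period one, and define

$$
\log a(s)=\int_0^s\vartheta-gs .
$$

This determines $\lambda(s)$ and $w(s)$, and it gives

$$
H(s+1)=e^gH(s),\qquad \Omega(\partial_s)=-gaE<0 .
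$$

By (5), the slow flow satisfies $\dot s>0$.

For any $\varrho$, multiplying $H$ by a positive constant, and $G$ by its square, leaves the right side of (4) unchanged. The limiting speed $\dot s$ is therefore periodic in $s$. By (23) and dominated convergence, the branch $G(s)$ and the speed converge, uniformly over one period, to their values at $\varrho=0$ as $\varrho\to0$.

Thus phase (D) and a positive speed persist for all $\varrho\le\varrho_0$, with $\varrho_0$ independent of $A$. The flow reaches $s=N:=\lceil g^{-1}\log A\rceil$ in bounded time, and $H(N)=e^{gN}H(0)$ with $e^{gN}\ge A$. ∎
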